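# Causal DAG Summarization Has Approximation Threshold Θ(n)

Claude

*Autonomous unpublished manuscript*

## Abstract

A large causal DAG can be made readable by grouping its $n$ variables into at most $k$ clusters that again form a DAG. The information lost is measured by the number of edges that the grouping implicitly adds. Zeng et al. introduced this problem, stated that it is NP-hard, and proposed a heuristic without guarantees. We determine its approximability up to a constant factor. We give a deterministic polynomial-time $16n$-approximation, and prove that a $(\tfrac12-\varepsilon)n$-approximation is NP-hard for every $\varepsilon>0$. We also classify the problem for each fixed number of clusters. It is polynomial for $k\le 2$, NP-hard but $4$-approximable for $k=3$, and NP-hard to approximate within $n^{1-\varepsilon}$ for every $k\ge4$.

## 1 Introduction

A causal DAG records the assumptions on which a causal analysis rests, and its missing edges carry the conditional independence (CI) statements [14]. When there are many variables, an expert cannot check these assumptions one by one. Zeng, Cafarella, Kenig, Markakis, Youngmann and Salimi [21] therefore proposed to replace the DAG by a summary with at most $k$ nodes. They showed that a summary encodes the same CIs as a supergraph of the input, its *canonical causal DAG*. Their hardness theorem [21, Theorem 3.2, made precise as Theorem B.3] states that minimizing the number of edges added in this supergraph is NP-hard. They leave algorithms with guarantees as an open direction.

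NP-hardness alone does not say how close to the optimum an efficient algorithm can come, or whether small summaries are easier to find. The following example shows the main obstacle.

**Example 1.** Two services have loads $a_1,a_2$ and latencies $b_1,b_2$, with $a_i\to b_j$ for all $i,j$. Service $i$ also has a group $K_i$ of $M$ pairwise adjacent configuration variables, each a parent of $a_i$ and $b_i$. Contracting each $K_i$ adds no edge. Contracting $\{a_1,b_1\}$ adds two edges, and so does contracting $\{a_2,b_2\}$. However, doing both creates a cycle. The acyclic alternative $\{a_1,a_2\},\{b_1,b_2\}$ adds $4M+2$ edges. Cheap contractions can thus exclude one another, and their replacements can be more expensive by a factor linear in $n$. □

We show that this linear loss is unavoidable, and that a larger loss can always be avoided. The paper makes three contributions.

**Hardness of Approximation.** It is NP-hard to approximate the minimum number of added edges within $(\tfrac12-\varepsilon)n$, even when $k\le n^{\varepsilon}$ (Section 3).

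**A Matching Algorithm.** We relate added edges to a count of *exposed* nodes (Section 4) and approximate that count within a factor of $8$. This gives a $16n$-approximation (Section 5), which is to our knowledge the first guarantee for the problem.

**Summaries of Fixed Size.** Exact optimization becomes hard at $k=3$, and constant-factor approximation becomes hard at $k=4$ (Section 6).

All proofs are given in the Appendix.

## 2 Background

**Causal DAGs.** Throughout, $G=(V,E)$ is a DAG with $n$ nodes and $\bar m$ non-adjacent pairs of nodes. The set $N[v]$ consists of $v$ and its parents and children in $G$. We write
$$u\sqsubseteq v \ \text{ if } N[u]\subseteq N[v],\qquad u\approx v\ \text{ if } N[u]=N[v].$$
These relations always refer to the input $G$. Distinct nodes with $u\sqsubseteq v$ are adjacent. A node $x$ lies *between* $u$ and $v$ if $u\to x\to v$ or $v\to x\to u$.

**CIs & Missing Edges.** Two nodes of a DAG are $d$-separated by some set exactly when they are non-adjacent [14]. Each added edge therefore marks a pair of variables that loses all of its CIs.

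**Known Results.** We use four published results.

- **(K1)** For every $\delta\in(0,1)$, given a graph $F$ and an integer $1\le r\le |V(F)|$, it is NP-hard to distinguish $\alpha(F)\ge r$ from $\alpha(F)\le\delta r$. Here $\alpha$ is the independence number [2, 3, 5].
- **(K2)** Deciding whether a bipartite graph has a complete bipartite subgraph with at least $\beta$ edges is NP-complete [15].
- **(K3)** Given triples of Boolean variables, deciding whether some assignment makes no triple constant is NP-complete [6, 11].
- **(K4)** A linear function of 0/1 variables can be minimized in polynomial time under constraints of the form $x\le y$ [16].

## 3 Problem Formulation

### 3.1 Summary Causal DAGs

The *quotient* of a partition of $V$ has an edge $C\to C'$ between distinct clusters whenever $G$ has an edge from $C$ to $C'$.

**Definition 1 (Summary and cost).** A *$k$-summary* of $G$ is a partition $P$ of $V$ into at most $k$ clusters whose quotient is acyclic. An *added edge* of $P$ is a non-adjacent pair of nodes whose clusters are equal or adjacent. We write $\operatorname{cost}(P)$ for the number of added edges.

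In the notation of [21], $\operatorname{cost}(P)=|\mathtt E(\mathcal G_{\mathcal H})|-|\mathtt E(\mathcal G)|$, where $\mathcal H$ is the quotient. The definition there also allows $\mathcal H$ to have further edges, but these only increase the cost.

Call a real-valued map $f$ on $V$ *monotone* if $f(u)\le f(v)$ for every edge $u\to v$. A partition has an acyclic quotient exactly when its clusters are the level sets of a monotone map. Equivalently, it is obtained by cutting some topological order into intervals.

### 3.2 The Approximation Threshold

**Problem 1 (Causal DAG summarization).** Given $G$ and $k\ge 1$, find a $k$-summary of minimum cost. We denote this cost by $\mathrm{OPT}$.

An algorithm has *ratio* $\gamma(n)$ if it always returns a $k$-summary of cost at most $\gamma(n)\cdot\mathrm{OPT}$. Our main result is the following.

**Theorem 3.1.**

(a) *Causal DAG summarization has a deterministic polynomial-time algorithm with ratio $16n$.*

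(b) *Let $0<\varepsilon<\frac12$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $(\frac12-\varepsilon)n$, even on inputs with $k\le n^\varepsilon$.*

**Proof Intuition for Part (b).** We replace each vertex of a graph $F$ by a ladder whose rungs can be contracted at a cost of about one edge each. Ladders of adjacent vertices exclude each other, as in Example 1. Large groups of parents make every other contraction cost about $n/2$. A cheap summary therefore exists only if $F$ has a large independent set.

The next two sections establish part (a).

## 4 Edge Addition as Node Exposure

The added edges depend on pairs of clusters. We replace them by a quantity that can be read off each cluster separately.

**Definition 2 (Exposed node).** A node $v$ is *exposed* in $P$ if its cluster contains a node $u$ with $u\not\sqsubseteq v$. We write $\operatorname{ex}(P)$ for the number of exposed nodes.

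**Lemma 4.1.** *Every summary satisfies $\frac12\operatorname{ex}(P)\le\operatorname{cost}(P)\le(n-1)\operatorname{ex}(P)$.*

**Example 2.** In Example 1, contracting only $\{a_1,b_1\}$ and contracting only $\{a_1,a_2\}$ each expose two nodes. Their costs are $2$ and $2M+1$. □

By Lemma 4.1, it suffices to minimize exposure within a constant factor.

## 5 The Fold-and-Release Algorithm

**Overview.** The algorithm maintains a set $U\subseteq V$ of representatives and makes progress in two ways. It can *fold* one representative into another that has a larger or equal neighborhood. It can also *release* a representative, accepting that the nodes it represents may become exposed. Released representatives are grouped only at the end, so the algorithm never commits to a grouping of them that obstructs later steps.

**Grouping Released Nodes.** For $X\subseteq U$, let $\Phi_U(X)$ be the least number of clusters in a summary of $G[U]$ in which every node outside $X$ is a singleton. This value does not increase when $X$ grows.

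An *$X$-chain* is a sequence of nodes of $X$ in which each node reaches the next by a directed path of $G[U]$ that contains a node outside $X$. Let $h(X)$ be the largest number of nodes in an $X$-chain.

**Lemma 5.1.** *We have $\Phi_U(X)=|U\setminus X|+h(X)$. A summary attaining this value can be computed in polynomial time.*

The next lemma shows that progress never requires releasing more than two representatives at once.

**Lemma 5.2.** *If $X\subseteq Y\subseteq U$ and $\Phi_U(Y)<\Phi_U(X)$, then $\Phi_U(X\cup Z)<\Phi_U(X)$ for some $Z\subseteq Y\setminus X$ with $|Z|\le2$.*

**State and Moves.** The state consists of $U$, a map $\rho:V\to U$, and a set $Q_u$ of *protected* nodes for each $u\in U$. Put
$$w(u)=|Q_u|,\qquad X=\{u\in U: w(u)=0\},\qquad \Phi=\Phi_U(X).$$
An ordered pair $(x,u)$ of distinct nodes of $U$ is *foldable* if $x\sqsubseteq u$ and no node of $U$ lies between them. To fold $x$ into $u$, delete $x$ from $U$ and redirect $\rho^{-1}(x)$ to $u$. There are three kinds of moves.

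| Move | Condition | Effect | Price |
|---|---|---|---|
| Free fold | $(x,u)$ foldable, $x\approx u$, $w(x)\le w(u)$ | fold $x$ into $u$; set $Q_u\leftarrow Q_u\cup Q_x$ | $0$ |
| Paid fold | $(x,u)$ foldable, $x\not\approx u$ | fold $x$ into $u$; discard $Q_x$ | $w(x)$ |
| Release | $Z\subseteq U\setminus X$ has one or two nodes, $\Phi_U(X\cup Z)<\Phi$ | set $Q_z\leftarrow\emptyset$ for $z\in Z$ | $\max_{z\in Z}w(z)$ |

> **Algorithm 1 (Fold-and-Release).**
> 1. Set $U\leftarrow V$. For every $v$, set $\rho(v)\leftarrow v$ and $Q_v\leftarrow\{v\}$.
> 2. While $\Phi>k$, perform a move of minimum price.
> 3. Compute a summary of $G[U]$ attaining $\Phi$, and return the preimages of its clusters under $\rho$.

**Theorem 5.3.** *Algorithm 1 returns a $k$-summary $\widehat P$ with $\operatorname{ex}(\widehat P)\le 8\operatorname{ex}(P)$ for every $k$-summary $P$.*

Taking $P$ of minimum cost and applying Lemma 4.1 twice gives $\operatorname{cost}(\widehat P)\le16(n-1)\,\mathrm{OPT}$.

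**Time Complexity.** Each fold shrinks $U$, each release decreases $\Phi$, and no move increases $\Phi$ (Lemma A.2). There are therefore at most $2n$ iterations. Each examines $O(n^2)$ candidate moves, in polynomial time by Lemma 5.1. This gives Theorem 3.1(a).

## 6 Summaries of Fixed Size

A summary meant for human inspection has few nodes, so we also consider constant $k$.

**Theorem 6.1.** *For fixed $k$, causal DAG summarization has the following complexity.*

(i) *For $k\le2$, it is solvable in polynomial time.*

(ii) *For $k=3$, it is NP-hard and has a polynomial-time algorithm with ratio $4$.*

(iii) *For every $k\ge4$ and $0<\varepsilon<1$, it has no polynomial-time algorithm with ratio $n^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$.*

The exponent in (iii) is optimal by Theorem 3.1(a). The transition comes from the shape of the quotient. A connected quotient on three clusters has at most one missing edge, and good candidates for its endpoints can be found by minimum cuts. Four clusters can form an oriented four-cycle, and assigning nodes to it can encode a satisfiability problem.

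## 7 Related Work

**Summary Causal DAGs.** The closest work is that of Zeng et al. [21], to whom the problem and the canonical DAG are due. Their hardness argument counts missing edges inside the clusters of an arbitrary partition. It does not enforce an acyclic quotient or account for edges added between clusters. The difference matters: their intermediate problem is hard for $k=2$, where Problem 1 is polynomial. Our reductions do not rely on that argument.

Anand et al. [1] study identification in a given cluster DAG. Tikka et al. [20] and Tabell et al. [19] find clusters that preserve identifiability under suitable conditions. Madaleno et al. [12] study the ordering of acyclic partitions by refinement and how to learn them from interventions. These works do not approximate the number of added edges.

**General-Purpose Summary Graphs.** Riondato et al. [18] give approximation algorithms for reconstruction error through geometric clustering. Their summaries record edge densities and have no acyclicity requirement. Partitions into classes of equal neighborhoods underlie the neighborhood diversity of Lampis [10].

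**Techniques.** Acyclic contraction also appears in compilers as typed loop fusion, which is easy for one type [9] and hard for several [4]. Lemma 5.1 is essentially the one-type case, and Example 1 shows the kind of conflict that arises with several types. Folding dominated nodes is standard in the theory of dismantlable graphs and homomorphisms [7, 13]. The parent sets in our main reduction are Hadamard codewords. The algorithm for $k=3$ is in the spirit of Hochbaum's cut-based approximations for biclique problems [8]. Part (iii) of Theorem 6.1 builds on the hardness of satisfying inequalities in a crown, due to Pratt and Tiuryn [17]; we include the gadget for completeness.

## 8 Conclusions & Limitations

Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio for causal DAG summarization is $\Theta(n)$. The leading constant lies between $\frac12$ and $16$, and its exact value remains open.

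Our results concern the added-edge objective, which is the one used in the hardness proof and the experiments of [21]. That paper also formulates summarization as finding some summary whose CIs are maximal under implication. We make no claim about that search problem. Finally, our hard instances have nodes of large degree, so better ratios may be possible for sparse DAGs.

## A Proofs

### A.1 Proofs for Section 3

Our reductions use disjoint *blocks*, each a complete DAG on $M$ nodes. Nodes outside the blocks are *light*. Given a $k$-summary, choose for each block a cluster containing at least $M/k$ of its nodes, and call it the block's *home*.

**Lemma A.1.** *In a $k$-summary of cost less than $(M/k)^2$, two blocks with no edge between them have distinct, non-adjacent homes.*

*Proof.* Otherwise, take the at least $M/k$ nodes that each block has in its home. Every pair formed by one such node from each block is an added edge. □

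**Proof of Theorem 3.1(b).** Fix $\delta\in(0,1)$ and an integer $L\ge1$ with
$$(1-\delta)^2\frac{L}{L+1}>1-2\varepsilon. \tag{1}$$
Let $(F,r)$ be an instance of (K1) with $\nu$ vertices.

*Construction.* For each vertex $u$ of $F$, create light nodes $p_u,q_u$ and $a_{u,i},b_{u,i}$ for $1\le i\le L$. Add the following edges:

- the paths $a_{u,1}\to\dots\to a_{u,L}\to p_u$ and $q_u\to b_{u,1}\to\dots\to b_{u,L}$;
- $a_{u,i}\to b_{u,i}$ for $i\le L$, and $a_{u,i}\to b_{u,i+1}$ for $i<L$;
- $p_u\to q_v$ and $p_v\to q_u$ for every edge $uv$ of $F$.

Call each pair $\{a_{u,i},b_{u,i}\}$ a *rung* of $u$. There are $\ell=(2L+2)\nu$ light nodes.

Let $d$ be the least integer with $2^{d-1}\ge\ell$. Give each light node $z$ a label $\xi(z)\in\mathbb F_2^d$ with first coordinate $1$, such that two nodes share a label exactly when they form a rung. Set
$$k=2^d+\ell-Lr,\qquad M=\big\lceil\max\{k^2 2^dL\nu,\ \ell/\delta,\ k^{1/\varepsilon}\}\big\rceil .$$
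For each $y\in\mathbb F_2^d$, create a block $K_y$. Make all of its nodes parents of the light node $z$ when $\langle\xi(z),y\rangle=1$.

The graph has polynomial size. It is acyclic, as the order blocks, $a$-nodes, $p$-nodes, $q$-nodes, $b$-nodes shows. Let $W=2^dM$ be the number of block nodes. Then
$$n=W+\ell,\qquad W\ge(1-\delta)n,\qquad k\le n^\varepsilon,\qquad (M/k)^2\ge WLr. \tag{2}$$

*Upper bound when $\alpha(F)\ge r$.* Let $I$ be an independent set of size $r$. Contract each block and each rung of each $u\in I$. This leaves $k$ clusters. Since $I$ is independent, the following is a topological order of the quotient:

1. the blocks;
2. for each $v\notin I$, the nodes $a_{v,1},\dots,a_{v,L},p_v$;
3. for each $u\in I$, the node $q_u$, the rungs of $u$ in order, and $p_u$;
4. for each $v\notin I$, the nodes $q_v,b_{v,1},\dots,b_{v,L}$.

The nodes of a rung have the same parents among the blocks. The added edges are therefore $\{q_u,a_{u,1}\}$, $\{b_{u,L},p_u\}$ and $\{b_{u,i},a_{u,i+1}\}$, for $u\in I$ and $i<L$. Hence
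$$\mathrm{OPT}\le(L+1)r. \tag{3}$$

*Lower bound.* We show that every $k$-summary $P$ satisfies
$$\operatorname{cost}(P)\ge\tfrac12WL\,(r-\alpha(F)). \tag{4}$$
By (2), we may assume $\operatorname{cost}(P)<(M/k)^2$. The $2^d$ homes are then distinct and pairwise non-adjacent. Every light node is a child of at least two entire blocks, so it cannot lie in a home. The light nodes thus occupy at most $\ell-Lr$ clusters.

Next, at most $L\alpha(F)$ clusters contain a whole rung. To see this, let $f$ be a monotone map defining $P$. Suppose that $uv\in E(F)$, and that rung $i$ of $u$ and rung $j$ of $v$ each lie within a cluster. Then
$$f(a_{u,i})\le f(b_{v,j})=f(a_{v,j})\le f(b_{u,i})=f(a_{u,i}),$$
so the two clusters coincide. Choose one rung from each cluster that contains one. The vertices of $F$ owning the chosen rungs form an independent set, and each owns at most $L$ of them.

Now consider a cluster with $s\ge1$ light nodes carrying $t$ distinct labels. Let $e$ be the dimension of the span of these labels. The span has $2^{e-1}$ vectors with first coordinate $1$, so $t\le2^{e-1}$. The number of block nodes with a child among the $s$ light nodes is therefore
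$$W(1-2^{-e})\ge W\Big(1-\frac1{2t}\Big).$$
Each light node is adjacent to exactly $W/2$ block nodes. So at least $\frac W2(s-s/t)$ added edges join the $s$ light nodes to block nodes.

We have $s/t=1$ if the cluster contains no whole rung, and $s/t\le2$ otherwise. Summing over clusters gives
$$\operatorname{cost}(P)\ge\tfrac W2\big(\ell-(\ell-Lr)-L\alpha(F)\big),$$
which is (4).

*The gap.* If $\alpha(F)\le\delta r$, then (1), (2) and (4) give
$$\mathrm{OPT}\ge\tfrac12(1-\delta)^2Lrn>(\tfrac12-\varepsilon)n\,(L+1)r.$$
By (3), an algorithm with ratio $(\frac12-\varepsilon)n$ distinguishes the two cases of (K1). □

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** If $v$ is exposed, there are a node $u$ in its cluster and a node $y\in N[u]\setminus N[v]$. Then $\{v,y\}$ is an added edge. Every exposed node is thus an endpoint of an added edge, which gives the first inequality.

Conversely, let $v,v'$ be distinct unexposed nodes whose clusters are equal or adjacent. If the clusters are equal, then $v'\in N[v']\subseteq N[v]$. Otherwise, take adjacent nodes $y,y'$ in the clusters of $v,v'$ respectively. Then $y'\in N[y]\subseteq N[v]$, and hence $v\in N[y']\subseteq N[v']$. In both cases $v$ and $v'$ are adjacent. Every added edge therefore has an exposed endpoint, which gives the second inequality. □

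### A.3 Proofs for Section 5

**Proof of Lemma 5.1.** If two nodes of an $X$-chain shared a cluster, monotonicity would put a node outside $X$ in that cluster as well. Hence $\Phi_U(X)\ge|U\setminus X|+h(X)$.

For $x\in X$, let $\lambda(x)$ be the largest number of nodes in an $X$-chain ending at $x$. For $z\in U\setminus X$, let $\lambda(z)$ be $\frac12$ plus the largest value of $\lambda$ on a node of $X$ that reaches $z$ in $G[U]$. An empty maximum is $0$.

We check that $\lambda$ is monotone on $G[U]$. For edges ending outside $X$, this is immediate. For an edge $x\to x'$ within $X$, replace $x$ by $x'$ at the end of a longest chain. For an edge $z\to x$ with $z\notin X$ and $x\in X$, we have $\lambda(x)\ge1$, and every chain ending at an ancestor of $z$ can be extended by $x$.

The integer levels of $\lambda$ partition $X$ into at most $h(X)$ clusters. Split every other level into singletons, in topological order. This gives the required summary. The values of $\lambda$ are obtained from reachability and longest-path computations in DAGs. □

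**Proof of Lemma 5.2.** Suppose that no such $Z$ exists, and put $h=h(X)$. By Lemma 5.1,
$$h(X\cup Z)=h+|Z|\qquad\text{for all } Z\subseteq Y\setminus X \text{ with } |Z|\le2.$$
If $X'\subseteq X''$, then an $X''$-chain restricted to $X'$ is an $X'$-chain. Consequently, for each such $Z$, every longest $(X\cup Z)$-chain contains all of $Z$ and exactly $h$ nodes of $X$.

List $Y\setminus X$ as $z_1,\dots,z_p$ according to a fixed topological order of $G[U]$. All longest $(X\cup\{z_i\})$-chains have the same number $c_i$ of nodes before $z_i$. Otherwise, splicing two of them at $z_i$ would give a longer chain. Set $c_0=0$ and $c_{p+1}=h$.

For $0\le i\le p$, let $Z_i=\{z_i,z_{i+1}\}$, omitting the undefined $z_0$ and $z_{p+1}$. Take a longest $(X\cup Z_i)$-chain and keep its segment from $z_i$ to $z_{i+1}$. For $i=0$ the segment begins at the start of the chain, and for $i=p$ it runs to the end. For each $z\in Z_i$, the chain restricts to a longest $(X\cup\{z\})$-chain. The segment therefore contains exactly $c_{i+1}-c_i$ nodes of $X$.

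Consecutive nodes of the segment are joined by a directed path through some node $s\notin X\cup Z_i$. In the topological order, $s$ comes after $z_i$ and before $z_{i+1}$, whenever these are defined. Thus $s\notin Y$.

The segments therefore concatenate to a $Y$-chain with $h+p$ nodes. Lemma 5.1 gives $\Phi_U(Y)\ge\Phi_U(X)$, a contradiction. □

We next record the invariants of the algorithm.

**Lemma A.2.** *Throughout Algorithm 1, $\rho$ is the identity on $U$, and the following hold.*

- **(I1)** *If $v\to v'$, then $\rho(v)=\rho(v')$ or $\rho(v)\to\rho(v')$.*
- **(I2)** *$v\sqsubseteq\rho(v)$ for all $v\in V$.*
- **(I3)** *$Q_u\subseteq\rho^{-1}(u)$, every $v\in Q_u$ satisfies $v\approx u$, and $u\in Q_u$ unless $Q_u=\emptyset$.*

*No move increases $\Phi$, and every move of positive price decreases it.*

*Proof.* The invariants hold initially and are preserved by releases. Consider folding $x$ into $u$, and let $z\in U\setminus\{x,u\}$. If $z\to x$, then $z$ is adjacent to $u$, because $x\sqsubseteq u$. Since $z$ is not between $u$ and $x$, we get $z\to u$. Symmetrically, $x\to z$ implies $u\to z$. This preserves (I1). Transitivity of $\sqsubseteq$ preserves (I2). A paid fold changes no remaining set $Q_u$, and the conditions $x\approx u$ and $w(x)\le w(u)$ preserve (I3) in a free fold.

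A release decreases $\Phi$ by definition. A fold replaces $(U,X)$ by $(U\setminus\{x\},X\setminus\{x\})$. Deleting $x$ from a summary attaining $\Phi$ shows that $\Phi$ does not increase. If the price is positive, then $x\notin X$, so this deletion removes a singleton cluster. □

Fix a $k$-summary $P$ for comparison, a monotone map $f$ defining it, and its set $T$ of exposed nodes. For $v,v'\in T$, write $v\sim v'$ if

- $v\approx v'$, and
- every node $x$ between $v$ and $v'$ satisfies $x\in T$ and $x\sqsubseteq v$.

This relation is reflexive and symmetric. To see that it is transitive, let $v\sim v'\sim v''$ and let $x\ne v'$ lie between $v$ and $v''$. Then $x$ is adjacent to $v'$, so it lies between $v$ and $v'$ or between $v'$ and $v''$.

Call the classes of $\sim$ *runs*. The nodes of a run are pairwise adjacent, so the edges order them linearly. Let $R_\theta$ be the number of runs with more than $\theta$ nodes. Then
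$$\sum_{\theta=0}^\infty R_\theta=|T|. \tag{5}$$

**Lemma A.3.** *Let $\theta\ge0$ be an integer. If no move of price at most $\theta$ is available, then $\Phi\le k+4R_\theta$.*

*Proof.* Call $u\in U$ *heavy* if $w(u)>\theta$. A foldable pair with $x\approx u$ allows a free fold in at least one direction. The hypothesis therefore implies:
$$\text{if }(x,u)\text{ is foldable, then }x\text{ is heavy and }x\not\approx u. \tag{6}$$

Put $Q_u^+=Q_u\cup\{u\}$. Let $J_u$ consist of $Q_u^+$ and all nodes of $G$ that lie between two nodes of $Q_u^+$. We use two facts.

- **(F1)** $J_u\subseteq\rho^{-1}(u)$, so $x\sqsubseteq u$ for all $x\in J_u$. Indeed, if some $x\in J_u$ had $\rho(x)\ne u$, then (I1) would give the cycle $u\to\rho(x)\to u$.
- **(F2)** If $u\to u'$ with $u,u'\in U$, then $v\to v'$ for all $v\in Q_u^+$ and $v'\in Q_{u'}^+$. These nodes are adjacent because $v\approx u$ and $v'\approx u'$, and (I1) fixes the direction.

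Call $u\in U$ *bad* if it is heavy and $J_u\subseteq T$. Let $b$ be the number of bad nodes. We show that $\Phi\le k+2b$ and $b\le2R_\theta$.

*Step 1: transferring $P$ to $U$.* For each $u\in U$, choose $x_u\in J_u$, outside $T$ whenever possible. Set $g(u)=f(x_u)$. This value lies between the minimum and the maximum of $f$ on $Q_u^+$. By (F2), $g$ is monotone on $G[U]$. It takes at most $k$ values. We claim that
$$\text{if }u\text{ is heavy and not bad, and }g(u')=g(u),\text{ then }u'\sqsubseteq u. \tag{7}$$

Assume $u'\ne u$, and write $x=x_u$ and $x'=x_{u'}$. As $x$ is unexposed, every node $y$ in its $P$-cluster satisfies $y\sqsubseteq x\sqsubseteq u$. It suffices to find a node of $Q_{u'}^+$ in that cluster.

The cluster contains $x'$, so we are done if $x'\in Q_{u'}^+$. Otherwise $v\to x'\to v'$ for some $v,v'\in Q_{u'}^+$. Both $v$ and $v'$ belong to $N[x']\subseteq N[x]$. By (F1), $x\notin J_{u'}$, so $x\to v$ or $v'\to x$. We obtain the path $x\to v\to x'$ or the path $x'\to v'\to x$. Since $f(x)=f(x')$, the middle node lies in the cluster of $x$. This proves (7).

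*Step 2: $\Phi\le k+2b$.* Sort $U$ by $g$, breaking ties topologically. This is a topological order of $G[U]$. Cut it wherever $g$ changes and on both sides of every bad node. The result is a summary with at most $k+2b$ clusters.

Every heavy node is a singleton in this summary. Otherwise, some heavy $u$ has an immediate predecessor or successor $x$ in its cluster, and neither node is bad. By (7), $x\sqsubseteq u$. The two nodes are consecutive, so $(x,u)$ is foldable. By (6), $x$ is heavy and $x\not\approx u$. But (7) applied to $x$ gives $u\sqsubseteq x$, a contradiction.

Thus $\Phi_U(Y)\le k+2b$ for $Y=\{u\in U:w(u)\le\theta\}\supseteq X$. No release of price at most $\theta$ exists, so Lemma 5.2 gives $\Phi=\Phi_U(Y)\le k+2b$.

*Step 3: $b\le2R_\theta$.* If $u$ is bad, then (I3) and (F1) show that $Q_u$ lies in a single run. This run contains $u$ and has more than $\theta$ nodes. Hence at most $R_\theta$ bad nodes are the first bad node of their run, and at most $R_\theta$ are the last. It remains to map the bad nodes that are not last injectively to those that are first.

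Let $u$ be bad and not last, and choose a bad $u'$ in its run with $u\to u'$. By (6), some node of $U$ lies between $u$ and $u'$. Let $x$ be the earliest such node in a fixed topological order. Since $u\sim u'$, we have $x\sqsubseteq u$. Moreover,
$$\text{no }z\in U\text{ satisfies }u\to z\to x. \tag{8}$$
Indeed, such a $z$ would belong to $N[u]=N[u']$ and precede $u'$. It would then be an earlier node between $u$ and $u'$. So $(x,u)$ is foldable, and (6) shows that $x$ is heavy and $x\not\approx u$. We map $u$ to $x$, and check three properties.

- *The node $x$ is bad.* By (F2), $u\to v\to u'$ for all $v\in Q_x^+$. Any other $y\in J_x$ lies between two such nodes, so it follows $u$ and precedes $u'$. Also $y\in N[x]\subseteq N[u]=N[u']$, so $u\to y\to u'$. Thus all of $J_x$ lies between $u$ and $u'$, and $J_x\subseteq T$.
- *It is the first bad node of its run.* Suppose $x'\in U$, $x'\sim x$ and $x'\to x$. Then $x'\neq u$, and $x'\in N[x]\subseteq N[u]$. By (8), $x'\to u$. So $u$ lies between $x'$ and $x$, which forces $u\sqsubseteq x$. This contradicts $x\not\approx u$.
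- *The map is injective.* If distinct $u_1,u_2$ map to $x$, then $u_2\in N[x]\subseteq N[u_1]$. Without loss of generality $u_1\to u_2\to x$, contradicting (8).

This proves $b\le 2R_\theta$, and the lemma follows. □

**Proof of Theorem 5.3.** Since $R_n=0$, Lemma A.3 with $\theta=n$ shows that a move exists whenever $\Phi>k$. The algorithm terminates by the count in Section 5. By (I1), composing a monotone map on $G[U]$ with $\rho$ gives a monotone map on $G$. The output $\widehat P$ is therefore a $k$-summary.

Fix an integer $\theta\ge0$. Just before the first move of price greater than $\theta$, Lemma A.3 gives $\Phi-k\le4R_\theta$. Each such move decreases $\Phi$, and no move increases it. There are thus at most $4R_\theta$ moves of price greater than $\theta$. By (5), the sum of all prices is
$$\sum_{\theta=0}^\infty\#\{\text{moves of price}>\theta\}\le4|T|.$$

Suppose $v\in Q_u$ at termination. Then $u\notin X$, so the cluster of $v$ is exactly $\rho^{-1}(u)$. By (I2) and (I3), $v$ is unexposed. Every exposed node has therefore lost its protection in some move. A move of price $\pi$ removes the protection of at most $2\pi$ nodes. Hence $\operatorname{ex}(\widehat P)\le8|T|=8\operatorname{ex}(P)$. □

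### A.4 Proofs for Section 6

**Proof of Theorem 6.1(i).** If the quotient has no edges, the clusters are unions of connected components. With cluster sizes $n_i$, the cost is $\bar m-\sum_{i<j}n_in_j$. For fixed $k$, dynamic programming over the components finds all attainable size vectors, and hence the best such summary. For $k\le2$, every other summary has two adjacent clusters and costs $\bar m$, as does the one-cluster summary. □

**Proof of Theorem 6.1(ii), hardness.** Let $(F,\beta)$ be an instance of (K2) with $\nu$ vertices and $\beta\ge1$. Put $M=\nu^3$ and create a block $K_u$ for each vertex $u$. For each non-adjacent pair $u,v$ of $F$, add a source $s_{uv}$ that is a parent of all of $K_u\cup K_v$. There are $\mu\le\nu^2/2$ such sources. Finally, add a sink $t$ that is a child of every other node. We claim that $\mathrm{OPT}\le\bar m-M^2\beta$ exactly when $(F,\beta)$ is a yes-instance.

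Suppose $A_0,C_0$ are the sides of a biclique with at least $\beta$ edges. Let $A$ consist of the blocks of $A_0$ and their parents, and define $C$ likewise. These sets are disjoint and closed under taking parents, so no edge joins them. The partition into $A$, $C$ and the remaining nodes is a summary of cost $\bar m-|A||C|\le\bar m-M^2\beta$.

Conversely, in any $3$-summary, the cluster of $t$ is a child of every other cluster. If the cost is at most $\bar m-M^2\beta$, there must be two further clusters $A,C$ that are non-adjacent and satisfy $|A||C|\ge M^2\beta$. Both are closed under taking parents.

Let $A_0$ and $C_0$ be the sets of vertices whose blocks meet $A$ and $C$ respectively. They are disjoint, since blocks are complete. Any $u\in A_0$ and $v\in C_0$ are adjacent in $F$, since otherwise $s_{uv}\in A\cap C$. Finally,
$$M^2\beta\le(M|A_0|+\mu)(M|C_0|+\mu)\le M^2|A_0||C_0|+M\mu\nu+\mu^2<M^2\big(|A_0||C_0|+1\big).$$
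Thus $|A_0||C_0|\ge\beta$. □

**Proof of Theorem 6.1(ii), approximation.** Call $(A,C)$ a *separated pair* if $A$ and $C$ are disjoint, no edge joins them, and each is closed under taking parents or under taking children. Put
$$\operatorname{val}(A,C)=\bar m-|A||C|.$$
The nonempty sets among $A$, $C$ and $V\setminus(A\cup C)$ form a summary, because $A$ and $C$ are sources or sinks of the quotient. Its cost is at most $\operatorname{val}(A,C)$.

Conversely, if the quotient of a $3$-summary has an edge, its cost is the value of a separated pair:

- If all clusters are pairwise adjacent, take $(\emptyset,\emptyset)$.
- If exactly one pair of clusters is non-adjacent, take that pair. Each of its members has a single neighbor in the quotient, so is a source or a sink.
- If exactly two pairs are non-adjacent, take the isolated cluster and its complement.

Quotients without edges are handled exactly as in part (i). It thus suffices to approximate the minimum value within a factor of $4$.

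For $c\in V$, let $D_c$ be the set of non-adjacent pairs $(x,y)$ with $x\notin N[c]$ and $y\in N[c]$. Define
$$\psi_c(A,C)=\sum_{(x,y)\in D_c}\big(\mathbb 1[x\notin A]+\mathbb 1[y\notin C]\big).$$
This is an affine function of the variables $\sigma_v=\mathbb 1[v\in A]$ and $\tau_v=\mathbb 1[v\notin C]$. Disjointness and non-adjacency say that $\sigma_v\le\tau_y$ for all $y\in N[v]$. Each of the four choices of closure directions adds further inequalities of the same form. By (K4), we can minimize $\psi_c$ over separated pairs. We do so for every $c$ and keep the minimizer of least value.

Let $(A^*,C^*)$ have minimum value $\omega$, with $|A^*|\le|C^*|$. If $C^*=\emptyset$, then every pair is optimal. Otherwise, note that $\omega$ counts all non-adjacent pairs except those with one node in $A^*$ and one in $C^*$. Hence $\sum_{c\in C^*}|C^*\setminus N[c]|\le2\omega$, and some $c\in C^*$ satisfies
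$$|A^*|\,|C^*\setminus N[c]|\le2\omega.$$
Put $\eta=|A^*|\,|C^*\cap N[c]|$, so that $\bar m-\eta\le3\omega$.

Since $A^*\cap N[c]=\emptyset$, exactly $\eta$ pairs of $D_c$ have one node in $A^*$ and one in $C^*$, and these contribute $0$ to $\psi_c(A^*,C^*)$. Therefore
$$|D_c|-\eta\le\omega,\qquad \psi_c(A^*,C^*)\le2(|D_c|-\eta).$$
Let $(A,C)$ minimize $\psi_c$. At least $|D_c|-\psi_c(A,C)$ pairs of $D_c$ lie in $A\times C$, so
$$\operatorname{val}(A,C)\le\bar m-|D_c|+\psi_c(A,C)\le(\bar m-\eta)+(|D_c|-\eta)\le4\omega .$$
□

**Proof of Theorem 6.1(iii).** We reduce from (K3). First, we rewrite the instance using *lower* variables $x_i,\bar x_i$ and *upper* variables $y_i,\bar y_i$. A *test* is a constraint
$$x=x'\ \text{ or }\ y=y',$$
where $x,x'$ are lower variables or constants, and $y,y'$ are upper variables or constants. The tests "$x=0$ or $y=1$" and "$x=1$ or $y=0$" together force $x=y$. The tests "$x=0$ or $y=0$" and "$x=1$ or $y=1$" together force $x\ne y$.

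For each original variable $i$, impose $x_i=y_i$, $\bar x_i\ne y_i$ and $x_i\ne\bar y_i$. For each triple $\{i,j,l\}$, impose the test "$x_i=\bar x_j$ or $y_j=\bar y_l$", which then says that $x_i\ne x_j$ or $x_j\ne x_l$. The tests are satisfiable exactly when the original instance is.

*Construction.* Create $k$ blocks. Four of them are $B_0,B_1,C_0,C_1$, with all edges from $B_0\cup B_1$ to $C_0\cup C_1$. The other $k-4$ are isolated. Add the following light nodes:

- for each lower variable, a parent of all of $C_0\cup C_1$;
- for each upper variable, a child of all of $B_0\cup B_1$;
- for each test, a node with parents $x,x'$ and children $y,y'$.

The lower constant $j$ is represented by a fixed node of $B_j$, and the upper constant $j$ by a fixed node of $C_j$. The graph is acyclic, since the $B$-blocks and lower nodes can be placed first, the test nodes next, and the rest last.

Let $\ell$ be the number of light nodes, and set $M=\lceil(4k^4\ell)^{1/\varepsilon}\rceil$. Then $M<n=kM+\ell\le2kM$.

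*Satisfiable case.* Make one cluster for each block. Put a lower variable of value $j$ with $B_j$, and an upper variable of value $j$ with $C_j$. Put each test node with its parents if they share a cluster. Otherwise its children share a cluster, and we put it with them. The edges of the quotient are exactly the four edges $B_i\to C_j$. Every added edge has a light endpoint, so $\mathrm{OPT}\le\ell n$.

*Unsatisfiable case.* Suppose that some $k$-summary has cost less than $(M/k)^2$. By Lemma A.1, two blocks can have equal or adjacent homes only if they are some $B_i$ and $C_j$. These cannot share a home either, since the homes of $B_0$ and $B_1$ would then be equal or adjacent. Hence the $k$ homes are all the clusters, and the quotient has exactly the four edges from $B$-homes to $C$-homes.

A parent of all of $C_0\cup C_1$ must lie in a $B$-home. Likewise, a child of all of $B_0\cup B_1$ must lie in a $C$-home. The index of the home thus assigns a value to every lower and upper node.

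The constants receive their intended values. For example, a node of $B_0$ is adjacent to all other nodes of $B_0$, so it cannot lie in the home of $B_1$.

If the parents of a test node have different values, the test node lies in a $C$-home. That cluster is a sink, so both children lie in it as well. Every test is therefore satisfied, a contradiction.

In the unsatisfiable case, we conclude that
$$\mathrm{OPT}\ge\frac{M^2}{k^2}\ge\frac{n^2}{4k^4}>n^{1-\varepsilon}\cdot\ell n .$$
An algorithm with ratio $n^{1-\varepsilon}$ would distinguish the two cases. □
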